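# How Many Reusable Resources Is a Prophet Worth?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faw, Papadigenopoulos, Caramanis and Shakkottai studied IID offers for one resource that is blocked for $d$ rounds after each use. They proved that the optimal long-run competitive ratio is $\frac{d+1}{2d+1}$, and asked what happens with several identical resources. We determine how far additional resources can improve this guarantee. Let $\mathrm{Loss}(k,\ell)$ be the relative long-run shortfall of the best gambler with $k$ resources against a prophet with $\ell\le k$, in the worst case over delays and distributions. For all $k$ and $\ell$, we give upper and lower bounds that match up to absolute constants in the prefactor and the exponent. In particular, $\mathrm{Loss}(k,k)=\Theta(1/\sqrt k)$ and $\mathrm{Loss}(k,1)=\exp(-\Theta(2^k))$. Thus $\log_2\ln(1/\varepsilon)\pm O(1)$ resources are necessary and sufficient to collect a $1-\varepsilon$ fraction of the original prophet's reward, while a fixed threshold needs almost exponentially more. For fixed $I>0$ and $\ell\to\infty$, we also find the exact constant $K(I)$ such that $(K(I)+o(1))\ell$ resources are necessary and sufficient for loss $e^{-I\ell}$. The lower bounds hold for all online policies and against the prophet itself, rather than an LP relaxation.

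**Key Words and Phrases:** Prophet Inequalities; Reusable Resources; Resource Augmentation; Lower Bounds

## 1 INTRODUCTION

A firm that rents out equipment must accept or decline each offer without knowing what it will miss while the equipment is away. Faw et al. [10] model this as a recurrent prophet inequality. A *gambler* sees one IID reward per round, and collecting it blocks her resource for the next $d$ rounds. A *prophet* faces the same constraint but knows all the rewards in advance. In the long run, a fixed threshold derived from an LP relaxation collects a $\frac{d+1}{2d+1}$ fraction of the prophet's reward, and no policy guarantees more [3, 10].

Among their open questions, Faw et al. ask about multiple identical resources, and whether the LP still leads to a good threshold policy there. We study this extension with $k$ resources for the gambler and $\ell\le k$ for the prophet. The case $k=\ell$ is the direct generalization. The case $k>\ell$ measures foresight in a currency that the firm can actually buy: how many spare units make up for not knowing the future?

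### 1.1 Main challenges and our contributions

Let $1-\mathrm{Loss}(k,\ell)$ be the best long-run competitive ratio that can be guaranteed for all delays and reward distributions. Let $N(\ell,\varepsilon)$ be the least $k\ge\ell$ with $\mathrm{Loss}(k,\ell)\le\varepsilon$. Our guarantees hold for every delay, even if the distribution is unknown. Our lower bounds for general policies use long delays.

**Tight bounds for all capacities.** Put
$$m=k-\ell,\qquad \psi=\frac{\min\{m,\ell\}^2}{\ell}\Big(1+\frac1\ell\Big)^m .$$
Theorems 3.1 and 5.1 show that, for absolute constants $c,C>0$,
$$\frac{c}{\sqrt\ell}\,e^{-C\psi}\;\le\;\mathrm{Loss}(k,\ell)\;\le\;\frac{C}{\sqrt\ell}\,e^{-c\psi}.$$
There are therefore three regimes. The first $O(\sqrt\ell)$ spare units leave the loss at $\Theta(1/\sqrt\ell)$. The decay is then Gaussian, until $m$ is of order $\ell$. After that it is doubly exponential. In particular,
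$$N(1,\varepsilon)=\log_2\ln(1/\varepsilon)\pm O(1)\qquad\text{as }\varepsilon\to0 .$$

The LP is too coarse a benchmark to reveal this rate, because it ignores that the prophet also misses good offers. Our policy exploits these misses. It turns down offers of a given quality only in states that are as rare as the prophet's own failure to serve such offers.

**The limits of fixed thresholds.** For all $\ell\le k\le d$, we compute the exact worst-case loss of fixed thresholds and show that the LP threshold attains it (Proposition 3.2). This is order-optimal for $k=\ell$. For $\ell=1$, however, fixed thresholds need at least $(1-o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ resources. With six resources, their worst-case loss is at least $1/1957$, while our policy loses less than $4\cdot10^{-11}$.

**The exact capacity of a large system.** For $x\ge0$, let $\Lambda(x)\in(0,1]$ solve $\Lambda-1-\ln\Lambda=x$. For $v>1$, let $\gamma(v)>0$ solve $(e^\gamma-1)/\gamma=v$. Theorems 4.1 and 5.2 show that, for every fixed $I>0$,
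$$\lim_{\ell\to\infty}\frac{N(\ell,e^{-I\ell})}{\ell}=K(I):=\inf_{\mu>1}\left\{\mu+\int_0^I\frac{dx}{\gamma(\mu/\Lambda(x))}\right\}.\tag{1}$$
The limit is approached by policies that set their threshold from a single virtual queue. As $I\to0$, we have $K(I)-1=(0.4737\ldots+o(1))\sqrt{2I}$, whereas fixed thresholds need at least $(\sqrt{2I}-o(1))\ell$ spare units. So for small $I$, adaptivity saves more than half of the spare capacity.

**Lower bounds via staged bursts.** A burst of more than $k$ offers forces the gambler to skip one, but it forces the prophet to skip even more. Counting overflows therefore proves nothing. We instead split a burst into stages. A skip in an early stage is decided before the gambler knows whether the later stages will occur, so it is also paid for on the many sample paths where they do not. Weighting each stage by the inverse probability of completing it yields an explicit hard distribution. This one construction gives all our lower bounds for general policies.

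### 1.2 Related work

**Reusable resources.** Levi and Radovanović [15] analyze an LP-based static policy in continuous time through Erlang's loss formula, and obtain loss $O(1/\sqrt k)$. The guarantee in Proposition 3.2 is a discrete-time version of theirs. Besbes et al. [4] compare static prices with the best online policy. Balseiro et al. [2] study policies that depend on the current stock, using Brumelle's product formula [6], whose discrete-time counterpart is our Lemma 3.3. Their lower bounds compare restricted classes of policies with the fluid relaxation. Bray [5] shows that the additive gap to the offline optimum is unbounded in an overloaded loss system. These works give the benchmark the same capacity as the policy.

**Multiple choices and overbooking.** Kennedy [13] compares the sum of several online choices with the maximum of a sequence of independent rewards. This is the closest one-shot relative of our case $\ell=1$. Running a one-shot policy on consecutive blocks of $d+1$ rounds can double the number of resources in use, so this reduction does not give sharp counts. In the overbooking model [1, 9, 12], only the best $\ell$ of the $k$ selected rewards count. There the worst-case loss for independent rewards is at least $1/(2k+2)!$ [9].

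**Competition complexity.** Brustle et al. [7, 8] give the gambler more *offers* instead of more resources, and show that $\Theta(\log\log(1/\varepsilon))$ copies of a single-choice instance are necessary and sufficient. We borrow this way of posing the question.

**Techniques.** Comparing with the prophet one quantile at a time is standard (see [12]). Section 4 uses the classical leaky bucket [17] and an exponential moment bound in the style of Kingman [14].

## 2 PRELIMINARIES

**Model.** Rewards $X_1,X_2,\dots$ are drawn IID from a non-negative distribution $\mathcal D$ with finite positive mean. Collecting $X_t$ requires a free resource and blocks it in rounds $t+1,\dots,t+d$, where $d\ge1$. Put $w=d+1$, and call $w$ consecutive rounds a *window*. A set of rounds can be served with $k$ resources if and only if every window contains at most $k$ of them. If $k\ge w$ the gambler can collect everything, so when designing policies we assume $\ell\le k\le d$.

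**Competitive guarantee.** Let $\mathsf{OPT}_\ell$ be the limit, as $n\to\infty$, of the prophet's expected reward per round over $n$ rounds with $\ell$ resources. The limit exists by subadditivity. Let $\mathsf{ALG}$ be the corresponding lower limit for an online policy. The *loss* of the policy is $1-\mathsf{ALG}/\mathsf{OPT}_\ell$, and
$$\mathrm{Loss}(k,\ell)=\sup_{d,\mathcal D}\ \inf_{\text{policies with }k\text{ resources}}\Big(1-\frac{\mathsf{ALG}}{\mathsf{OPT}_\ell}\Big).$$
This quantity is non-increasing in $k$.

**Quantiles.** Breaking ties at random, the gambler can write $X_t$ as a non-increasing function of a uniform variable $U_t\in(0,1)$. Call round $t$ a *$p$-offer* if $U_t\le p$. Almost surely, $X_t=\int_0^\infty\mathbb 1\{U_t\le\Pr[X>x]\}\,dx$.

For a given policy, let $a(p)$ be the lower limit of the expected number of $p$-offers collected per round. The function $a$ is non-decreasing, and Fatou's lemma gives
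$$\mathsf{ALG}\ge\int_0^\infty a(\Pr[X>x])\,dx.\tag{2}$$
Our policies use only the $U_t$. Appendix C shows how to run them without knowing $\mathcal D$.

**Poisson estimates.** Let $J(z)=z-1-\ln z$, so that $J(\Lambda(x))=x$. The bound $j!\le e\sqrt j\,(j/e)^j$ gives, for $j\ge1$,
$$\Pr[\mathrm{Poi}(M)=j]\ge\frac{e^{-jJ(M/j)}}{e\sqrt j},\qquad\text{where } jJ(M/j)\le\frac{(j-M)^2}{2M}\text{ if }j\ge M.\tag{3}$$
Erlang's function $B(\ell,\lambda)=\Pr[\mathrm{Poi}(\lambda)=\ell\mid\mathrm{Poi}(\lambda)\le\ell]$ increases continuously from $0$ to $1$ in $\lambda$. It satisfies
$$B(\ell,\lambda)\ge1-\frac\ell\lambda\qquad\text{and}\qquad B(\ell,\lambda)\ge\frac{e^{-\ell J(\lambda/\ell)}}{e\sqrt\ell}.\tag{4}$$
The first bound holds because $\lambda(1-B)$ is the mean of the conditioned variable. The second follows from (3). We also use the standard fact that an integer mean of a binomial or Poisson variable is a median.

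**Loads.** To treat all delays at once, we parametrize quantiles by a *load* $\lambda\ge0$:
$$p(\lambda)=\frac{\lambda}{w-\ell+\lambda},\qquad p^*=p(\ell)=\frac\ell w .$$
The odds $p/(1-p)$ of $p(\lambda)$ are $\lambda/(w-\ell)$. For $\lambda>0$, let $b(\lambda)=1-a(p(\lambda))/p(\lambda)$ be the fraction of $p(\lambda)$-offers that the policy skips.

## 3 CONSTRUCTING A POLICY FOR ALL CAPACITIES

Let $r=\lceil\sqrt\ell\rceil$ and $j_0=\ell+2r-1$. Set $\lambda_j=\ell+r$ for $j<j_0$. For $j\ge j_0$, define $y_j$ and $\lambda_j$ by
$$y_{j_0}=\frac1{r+1},\qquad B(\ell,\lambda_j)=y_j,\qquad y_{j+1}=\frac{y_j\lambda_j}{j+1}.\tag{5}$$
By (4), $B(\ell,\ell+r)\ge\frac r{\ell+r}\ge\frac1{r+1}$. Hence $\lambda_{j_0}\le\ell+r\le j_0$, and by induction both sequences are positive and non-increasing.

> **Algorithm 1: Policy for $k\ge j_0$ resources**
>
> **for** $t=1,2,\dots$ **do**
> 1. Let $j$ be the number of blocked resources.
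> 2. Collect $X_t$ if $j<k$ and $U_t\le p(\lambda_j)$. Otherwise, skip it.

Roughly, $y_j$ bounds how often $j$ resources are blocked, and $\lambda_j$ is the load at which the prophet fails equally often. For $\ell=1$ we get $y_{j+1}=y_j^2/((j+1)(1-y_j))$. The values $y_2,y_3,\dots$ are then $\frac12,\frac16,\frac1{120},\frac1{71400},\dots$, and $y_6<4\cdot 10^{-11}$.

**Theorem 3.1.** *For $k\ge j_0$, Algorithm 1 has loss at most $y_k$ for every delay $d\ge k$ and every distribution. Moreover, there are absolute constants $c,C>0$ such that $\mathrm{Loss}(k,\ell)\le C\ell^{-1/2}e^{-c\psi}$ for all $k\ge\ell\ge1$.*

When there are few spare units we use a *fixed threshold*. Such a policy chooses $p$, possibly depending on $\mathcal D$, and collects exactly those $p$-offers that find a free resource. The analogue of the LP threshold of [10] is $p=p^*$.

**Proposition 3.2.** *Let $\ell\le k\le d$, let $S\sim\mathrm{Bin}(w,p^*)$, and put $\beta=(1-k/w)\Pr[S=k\mid S\le k]$. The threshold $p^*$ has loss at most $\beta$ for every distribution. For every $\beta'<\beta$, there is a distribution on which every fixed threshold has loss greater than $\beta'$. If $k=\ell$, then $\beta\le\ell^{-1/2}$.*

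The proof is in Appendix A. For $k=\ell=1$ we recover $1-\beta=\frac{d+1}{2d+1}$. As $d\to\infty$, we have $\beta\to B(k,\ell)\ge\Pr[\mathrm{Poi}(\ell)=k]$. Together with (3), this gives the claims about fixed thresholds in Section 1.1.

### 3.1 Competitive analysis of Algorithm 1

**The stationary distribution.** We first compute what a policy of this form skips.

**Lemma 3.3.** *Let $k\le d$, let $p_0,\dots,p_{k-1}\in(0,1)$ and $p_k=0$, and put $\theta_j=p_j/(1-p_j)$. Consider the policy that collects exactly the $p_j$-offers when $j$ resources are blocked. Define a distribution on $\{0,\dots,k\}$ by*
$$\nu_j\propto\binom wj\theta_0\cdots\theta_{j-1}.$$
*In the long run, the policy collects $\sum_jj\nu_j/w$ rewards per round, and a fraction $(1-j/w)\nu_j$ of the rounds are skipped with $j$ resources blocked. For $p\in(0,1)$ with odds $\theta$,*
$$1-\frac{a(p)}p=\sum_{j=0}^k\Big(1-\frac jw\Big)\nu_j\Big(1-\frac{\theta_j}\theta\Big)^+ .$$

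*Proof.* The last $d$ decisions form a finite Markov chain. The all-zero state is reachable from every state, so the stationary law is unique.

Give each binary word of length $w$ with $j$ ones the mass $\pi_j=\nu_j/\binom wj$, where $\pi_j=0$ for $j>k$. By symmetry, its first $d$ letters and its last $d$ letters have the same law. Given the first $d$ letters, with $j$ ones among them, the last letter is one with probability $\pi_{j+1}/(\pi_j+\pi_{j+1})=p_j$. This is therefore the stationary law of $w$ consecutive decisions.

The collection rate follows. The probability of skipping with $j$ resources blocked is $\binom dj\pi_j=(1-j/w)\nu_j$. Given this event, $U_t$ is uniform on $(p_j,1)$. The skipped round is thus a $p$-offer with probability $(p-p_j)^+/(1-p_j)=p(1-\theta_j/\theta)^+$. □

**Bounding the prophet.** The next lemma replaces the LP by a bound that accounts for the prophet's own skips.

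**Lemma 3.4.** *Let $\ell\le d$. Then $\mathsf{OPT}_\ell\le\int_0^\infty g(\Pr[X>x])\,dx$, where $g(1)=p^*$ and*
$$g(p(\lambda))=\min\big\{p^*,\ p(\lambda)\big(1-(1-p^*)B(\ell,\lambda)\big)\big\}.$$
*Consequently, a policy has loss at most $\varepsilon\in(0,1)$ if, for some $\bar\lambda>\ell$,*

- **(C1)** $b(\lambda)\le\max\{\varepsilon,\ (1-p^*)B(\ell,\lambda)\}$ *for all* $\lambda\in(0,\bar\lambda]$, *and*
- **(C2)** $b(\bar\lambda)\le(1-p^*)(1-\ell/\bar\lambda)$.

*Proof.* Let $G_n(p)$ be the largest number of $p$-offers among the first $n$ rounds that $\ell$ resources can serve. The prophet's reward is at most $\int_0^\infty G_n(\Pr[X>x])\,dx$.

The fixed threshold $p$ with $\ell$ resources attains $G_n(p)$. Indeed, its $i$-th collection time $t_i$ is the first $p$-offer that comes after $t_{i-1}$ and, if $i>\ell$, no earlier than $t_{i-\ell}+w$. By induction, $t_i$ is no later than the $i$-th element of any feasible set of $p$-offers.

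The collection rate of this threshold is at most $p^*$. For $p=p(\lambda)$, Lemma 3.3 shows that it equals $p(1-(1-p^*)\nu_\ell)$, where
$$\frac{\nu_{j-1}}{\nu_j}=\frac{j(w-\ell)}{(w-j+1)\lambda}\le\frac j\lambda\qquad(1\le j\le\ell).$$
The right side is the corresponding ratio for $\mathrm{Poi}(\lambda)$, so $\nu_\ell\ge B(\ell,\lambda)$. Since $\mathbb E[G_n(p)]/n\le p$, dominated convergence gives the first claim.

Condition (C1) gives $a(p)\ge(1-\varepsilon)g(p)$ for $p\le p(\bar\lambda)$. Since $p^*/p(\lambda)=1-(1-p^*)(1-\ell/\lambda)$, condition (C2) says that $a(p(\bar\lambda))\ge p^*$. Hence $a(p)\ge g(p)$ for all larger $p$. Now apply (2). □

**Proving Theorem 3.1.** We check the two conditions and then solve the recursion.

*Proof of Theorem 3.1.* Apply Lemma 3.3 to Algorithm 1, reading $\lambda_k$ and $\nu_{k+1}$ as $0$ in this application. For $\ell\le j\le k$,
$$\frac{\nu_{j+1}}{\nu_j}=\frac{w-j}{w-\ell}\cdot\frac{\lambda_j}{j+1}\le\frac{\lambda_j}{j+1}.\tag{6}$$
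Thus the $r+1$ probabilities $\nu_{\ell+r-1},\dots,\nu_{j_0}$ are non-increasing, and $\nu_{j_0}\le\frac1{r+1}$. By (5) and (6), $\nu_j\le y_j$ for $j_0\le j\le k$.

Take $\bar\lambda=\ell+r$. Fix $\lambda\in(0,\bar\lambda]$, and let $i\in[j_0,k]$ be the first index with $\lambda_i<\lambda$. For $j\ge i$ we have $\lambda\le j+1$, so (6) gives $\nu_j\lambda_j/\lambda\ge\nu_{j+1}$. The sum in Lemma 3.3 therefore telescopes:
$$b(\lambda)\le(1-p^*)\sum_{j=i}^k(\nu_j-\nu_{j+1})\le(1-p^*)\,y_i .$$
If $i=k$, this is at most $y_k$. If $i<k$, then $y_i=B(\ell,\lambda_i)\le B(\ell,\lambda)$. So (C1) holds with $\varepsilon=y_k$. Condition (C2) holds because $y_i\le\frac1{r+1}\le\frac r{\ell+r}$. This proves the first claim.

For the second claim, we distinguish three ranges of $m=k-\ell$.

*Case $m<4r$.* Here $\psi\le64e^4$, and Proposition 3.2 gives $\mathrm{Loss}(k,\ell)\le\mathrm{Loss}(\ell,\ell)\le\ell^{-1/2}$.

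*Case $4r\le m\le20\ell$.* Using $\lambda_j\le\ell+r$,
$$y_k\le\frac1{\sqrt\ell}\prod_{i=2r}^m\frac{\ell+r}{\ell+i}\le\frac1{\sqrt\ell}\exp\Big(-\sum_{i=2r}^m\frac{i}{2(\ell+m)}\Big)\le\frac1{\sqrt\ell}\exp\Big(-\frac{m^2}{8(\ell+m)}\Big).\tag{7}$$
This suffices, since $\psi\le e^{20}m^2/\ell$.

*Case $m>20\ell$.* Put $L_j=-\ln(e\sqrt\ell\,y_j)$. By (7), $L_{21\ell}\ge2\ell-1\ge\ell$. For $j\ge21\ell$ we thus have $y_j<1/(e\sqrt\ell)\le B(\ell,\ell)$, so $\lambda_j\le\ell$. Now (4) gives $y_j\ge(\lambda_j/\ell)^\ell/(e\sqrt\ell)$, that is, $\lambda_j/\ell\le e^{-L_j/\ell}$. By (5),
$$L_{j+1}\ge(1+1/\ell)L_j .$$
Hence $L_k\ge\ell(1+1/\ell)^{m-20\ell}\ge e^{-20}\psi$. □

## 4 DESIGNING A CAPACITY-MINIMIZING POLICY FOR LARGE SYSTEMS

Algorithm 1 reacts only when many resources are already blocked. To reach the constant in (1), we react as soon as rewards are being collected unusually fast. A virtual queue, drained at a constant rate, detects this.

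Fix $I>0$, $\mu>1$ and $\eta>0$. Let $\sigma$ be the continuous non-increasing function on $\mathbb R$ that equals $\sqrt\mu$ for $x\le\eta$, is linear on $[\eta,2\eta]$, and equals $\Lambda(\min\{x-2\eta,I\})$ for $x\ge2\eta$. Let $\varphi$ be the inverse of
$$x\mapsto\int_0^x\frac{dy}{\gamma(\mu/\sigma(y))}.$$
Then $\varphi(0)=0$ and $\varphi'=\gamma(\mu/\sigma(\varphi))$. This derivative is bounded and uniformly continuous, and its minimum is $\gamma_0=\gamma(\sqrt\mu)>0$.

> **Algorithm 2: Leaky-bucket policy**
>
> Set $Z_1\leftarrow0$ and $\tau\leftarrow(\mu+\eta)p^*$.
>
> **for** $t=1,2,\dots$ **do**
> 1. Set $x_t\leftarrow\varphi(Z_t/\ell)$.
> 2. If $x_t<I+2\eta$ and $U_t\le p(\ell\sigma(x_t))$, collect $X_t$ and set $A_t\leftarrow1$. Otherwise, set $A_t\leftarrow0$.
> 3. Set $Z_{t+1}\leftarrow(Z_t+A_t-\tau)^+$.

**Theorem 4.1.** *For every fixed $I>0$, we have $\limsup_{\ell\to\infty}N(\ell,e^{-I\ell})/\ell\le K(I)$.*

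### 4.1 Competitive analysis of Algorithm 2

**Counting resources.** Let $\bar z=\varphi^{-1}(I+2\eta)$. At all times, $Z_t\le\ell\bar z+1$ and $A_t\le Z_{t+1}-Z_t+\tau$. Summing over a window shows that it is enough to have
$$k=\lceil\ell(\mu+\eta+\bar z)\rceil+1\ \text{ resources, where }\ \bar z\le\frac{2\eta}{\gamma_0}+\int_0^I\frac{dx}{\gamma(\mu/\Lambda(x))}.\tag{8}$$
As we may assume $w>k$, we have $\tau<1$ and $p^*\le1/\mu$.

**Controlling the queue.** The function $\varphi$ is chosen so that $x_t$ measures how unlikely the current state is.

**Lemma 4.2.** *There are $C$ and $\ell_0$, depending only on $I,\mu,\eta$, such that $\Pr[x_t\ge x]\le Ce^{-\ell x}$ for all $\ell\ge\ell_0$, $w>k$, $t\ge1$ and $x\ge0$.*

*Proof.* Let $V(z)=\exp(\ell\varphi(z/\ell))$. By Markov's inequality, it suffices to bound $\mathbb E[V(Z_t)]$. Condition on the past, with $Z_t=z$, and abbreviate $\sigma=\sigma(x_t)$, $\gamma=\gamma(\mu/\sigma)=\varphi'(z/\ell)$ and $p=p(\ell\sigma)$. Then $A_t$ is Bernoulli with mean at most $p$, and $p\le\sqrt\mu\,p^*$.

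The concave function $f(y)=y/(1-p^*+p^*y)$ lies below its tangent $1+(1-p^*)(y-1)$. Also, $\int_0^\gamma\sigma e^s\,ds=\mu\gamma$ by the definition of $\gamma$. Therefore
$$\ln(1-p+pe^\gamma)=p^*\int_0^\gamma f(\sigma e^s)\,ds\le p^*\gamma\big(1+(1-p^*)(\mu-1)\big)\le\mu p^*\gamma.\tag{9}$$

Let $\xi=\sup\{|\varphi'(u)-\varphi'(v)|:|u-v|\le1/\ell\}$, which tends to $0$ as $\ell\to\infty$. Since $|A_t-\tau|\le1$,
$$V(z+A_t-\tau)\le V(z)\exp\big(\gamma(A_t-\tau)+\xi(A_t+\tau)\big).$$
The derivative of $s\mapsto\ln(1-p+pe^s)$ is at most $pe^s$ for $s\ge0$. By (9), the logarithm of the expectation of the last factor is thus at most
$$p^*\Big(-\eta\gamma+\xi\big(\sqrt\mu\,e^{\gamma+\xi}+\mu+\eta\big)\Big).$$
For large $\ell$, this is at most $-c_1p^*$, where $c_1=\eta\gamma_0/2$. Taking the positive part in the update increases $V$ by at most $V(0)-V(-\tau)\le\gamma_0\tau$. Hence
$$\mathbb E[V(Z_{t+1})]\le e^{-c_1p^*}\,\mathbb E[V(Z_t)]+\gamma_0(\mu+\eta)p^* .$$
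Since $V(Z_1)=1$ and $1-e^{-c_1p^*}\ge(1-e^{-c_1})p^*$, the claim holds with $C=1+\gamma_0(\mu+\eta)/(1-e^{-c_1})$. □

*Proof of Theorem 4.1.* We apply Lemma 3.4 with $\bar\lambda=\ell\sqrt\mu$ and $\varepsilon=e^{-I\ell}$. A $p(\ell z)$-offer is skipped only if $\sigma(x_t)<z$ or $x_t\ge I+2\eta$, and $x_t$ is independent of $U_t$. Recall that $1-p^*\ge1-1/\mu$. By Lemma 4.2 and (4), the following hold for all large $\ell$, uniformly in $z$ and $d$.

- If $z\le\Lambda(I)$, a skip requires $x_t\ge I+2\eta$. So $b(\ell z)\le Ce^{-\ell(I+2\eta)}\le\varepsilon$.
- If $\Lambda(I)<z\le1$, a skip requires $x_t\ge J(z)+2\eta$. So $b(\ell z)\le Ce^{-\ell(J(z)+2\eta)}\le(1-p^*)B(\ell,\ell z)$.
- If $1<z\le\sqrt\mu$, a skip requires $x_t\ge\eta$. So $b(\ell z)\le Ce^{-\ell\eta}\le(1-p^*)\min\{B(\ell,\ell),\,1-1/\sqrt\mu\}$.

These give (C1) and (C2). Thus, for large $\ell$, the value $k$ in (8) is an upper bound on $N(\ell,e^{-I\ell})$. Divide by $\ell$, let $\ell\to\infty$ and then $\eta\to0$, and take the infimum over $\mu$. □

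## 5 UNCONDITIONAL HARDNESS AND CAPACITY LOWER BOUND

We now match both guarantees. The results of this section hold even for policies that know the horizon and observe every offer, and the hard distributions have finite support.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that $\mathrm{Loss}(k,\ell)\ge c\,\ell^{-1/2}e^{-C\psi}$ for all $k\ge\ell\ge1$.*

**Theorem 5.2.** *For every fixed $I>0$, we have $\liminf_{\ell\to\infty}N(\ell,e^{-I\ell})/\ell\ge K(I)$.*

### 5.1 Unconditional hardness

**One offline schedule for all quantiles.** Lemma 3.4 allowed the prophet a different schedule for each quantile. A lower bound needs a single schedule that is good for all of them. For $0<\lambda\le\ell$, define
$$R(\lambda)=\min\Big\{\lambda(\ell+1)e^{-\ell J(\lambda/\ell)},\ \ 6\sqrt\ell\,e^{-(\ell-\lambda)^2/(8\ell)}\Big\}.$$

**Lemma 5.3.** *Let $\ell\le d$. There is an offline rule with $\ell$ resources such that, for every round $t$ and every $\lambda\in(0,\ell]$,*
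$$\Pr[U_t\le\lambda/w\text{ and }t\text{ is skipped}]\le R(\lambda)/w .$$

*Proof.* Extend $(U_t)$ to all integers with independent dummy variables. Collect round $t$ if $U_t$ is among the $\ell$ smallest values in every window containing $t$. This rule is feasible.

Condition on $U_t=x/w$, where $x\le\ell$. List the $2d$ other rounds within distance $d$ of $t$ in order, and mark those with a smaller value. The marks are IID with mean $x/w$. Round $t$ is skipped exactly when some block of $d$ consecutive entries of the list contains at least $\ell$ marks. We bound the probability of this event in two ways.

The first such block is either the initial block, or it ends in a mark and contains exactly $\ell-1$ other marks. With $Y\sim\mathrm{Bin}(d,x/w)$, a union bound and the Chernoff bound give probability at most
$$\Pr[Y\ge\ell]+\ell\Pr[Y=\ell]\le(\ell+1)e^{-\ell J(x/\ell)}.$$

Alternatively, consider the centered counts of marks going left and going right from $t$. One of these two martingales must reach $s=(\ell-x)/2$ within $d$ steps. Each has increments at most $1$ and total conditional variance at most $x$. By Freedman's inequality [11], each reaches $s$ with probability at most $\exp(-s^2/(2(x+s/3)))$. The skip probability is therefore at most $2e^{-(\ell-x)^2/(8\ell)}$.

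Integrate both bounds against $dx/w$ over $(0,\lambda]$. For the first, use that $J$ decreases on $(0,1]$. For the second, use $(\ell-x)^2\ge(\ell-\lambda)^2+(\lambda-x)^2$ and $2\sqrt{2\pi}<6$. □

**Staged bursts.** A *burst* consists of stages $i=1,\dots,s$. Stage $i$ has a length $\Delta_i>0$, a rate $\lambda_i\in(0,\ell]$ and an integer quota $n_i\ge0$, and we require $\sum_i\Delta_i\le1$. Put
$$q_i=\Pr[\mathrm{Poi}(\Delta_i\lambda_i)\ge n_i],\qquad W_i=\frac1{q_1\cdots q_i},\qquad W_0=1 .$$

**Hard environment.** For a given burst and a large delay $d$, the reward is
$$X_t=\sum_{i=1}^s\Delta_iW_i\,\mathbb 1\{U_t\le\lambda_i/w\}.$$

**Lemma 5.4.** *Suppose that a burst satisfies, for some $h\ge1$,*
$$\sum_in_i\ge k+h\qquad\text{and}\qquad\sum_i\Delta_iW_iR(\lambda_i)\le\frac h2.\tag{10}$$
*Then $\mathrm{Loss}(k,\ell)\ge h/(2\ell W_s)$.*

*Proof.* Fix a horizon $n$ and a policy, which we allow to see every $U_t$ on arrival. Take a window inside the horizon. From its start, lay out consecutive stages of $\lfloor\Delta_iw\rfloor$ rounds.

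Let $E_i$ be the event that stage $i$ contains at least $n_i$ rounds with $U_t\le\lambda_i/w$. Let $D_i$ be the number of such rounds in stage $i$ that the policy skips. If all the $E_i$ occur, then $\sum_iD_i\ge h$, because at most $k$ rewards are collected in the window. Hence
$$h\,\mathbb 1\{E_1\cap\dots\cap E_s\}\le\sum_iD_i\,\mathbb 1\{E_{i+1}\cap\dots\cap E_s\}.$$
The events $E_i$ are independent. Since the policy is online, $D_i$ is also independent of $(E_{i+1},\dots,E_s)$. Take expectations and divide by $\prod_j\Pr[E_j]$. As $\Pr[E_j]\to q_j$ when $d\to\infty$, we obtain
$$h\le(1+o_d(1))\sum_iW_i\,\mathbb E[D_i],$$
where the error term depends only on the burst and on $d$.

Sum this over the $n-d$ windows. Each round lies in stage $i$ of at most $\Delta_iw$ windows. By the definition of $X_t$, the policy therefore skips an expected total reward of at least $(1-o_d(1))h(n-d)/w$. Thus
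$$\mathsf{ALG}\le\mathbb E[X]-(1-o_d(1))\,h/w .$$

On the other hand, Lemma 5.3 and (10) give $\mathsf{OPT}_\ell\ge\mathbb E[X]-h/(2w)$. Finally, $\mathsf{OPT}_\ell\le\mathbb E[X]\le\ell W_s/w$. The claim follows as $d\to\infty$. □

We prove Theorem 5.1 with two bursts. The first has one stage for each offer, and the second has only two stages.

*Proof of Theorem 5.1.* Write $\omega=1+1/\ell$.

*A burst with $k+1$ stages.* Take $h=1$ and, for $i=1,\dots,k+1$,
$$n_i=1,\qquad\Delta_i=\frac{\ell}{(\ell+i)^2},\qquad\lambda_i=\frac\ell{2e}\Big(\frac{\Delta_i}{4W_{i-1}}\Big)^{1/\ell}.$$
Then $\sum_i\Delta_i\le1$ and $\Delta_i\lambda_i\le1$. Hence $q_i\ge\Delta_i\lambda_i/2$ and $W_i\le2W_{i-1}/(\Delta_i\lambda_i)$. Since $\ell+1\le2^\ell$,
$$R(\lambda_i)\le\lambda_i\Big(\frac{2e\lambda_i}\ell\Big)^\ell=\frac{\lambda_i\Delta_i}{4W_{i-1}}.$$
So $\Delta_iW_iR(\lambda_i)\le\Delta_i/2$, and (10) holds. Substituting $\Delta_i$ and $\lambda_i$ into the bound on $W_i$ gives
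$$\ln W_i\le\omega\ln W_{i-1}+\ln(4e)+\frac{\ln(4\ell)}\ell+4\ln\Big(1+\frac i\ell\Big)\le\omega\ln W_{i-1}+4+\frac{4i}\ell .$$
We have $\sum_{i\ge1}\omega^{-i}=\ell$, $\sum_{i\ge1}i\omega^{-i}=\ell(\ell+1)$ and $\omega^{\ell+1}\le4$. Therefore $\ln W_{k+1}\le(8\ell+4)\omega^{k+1}\le48\ell\omega^m$, and Lemma 5.4 yields
$$\mathrm{Loss}(k,\ell)\ge\exp(-49\,\ell\omega^m).\tag{11}$$

Put $\delta=1/576$ and $z=m/\sqrt\ell+9$. If $m\ge\ell$, then $\ell\omega^m=\psi$, and (11) proves the theorem. If $m<\ell$, then $z^2\le2\psi+162$. If in addition $z>\delta\sqrt\ell/2$, then $\ell\omega^m\le e\ell=O(1+\psi)$, and (11) again suffices. It remains to treat $z\le\delta\sqrt\ell/2$.

*A burst with two stages.* Take $h=\lceil\sqrt\ell\rceil$ and
$$\begin{aligned}
\Delta_1&=1-\delta,&\lambda_1&=\ell-6\sqrt\ell,&n_1&=\lfloor\Delta_1\lambda_1\rfloor,\\
\Delta_2&=\delta,&\lambda_2&=\ell-z\sqrt\ell/\delta,&n_2&=k+h-n_1.
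\end{aligned}$$
Both rates lie in $[\ell/2,\ell]$. We have $q_1\ge1/2$, so $W_1\le2$.

Put $M=\Delta_2\lambda_2\ge\delta\ell/2$ and $v=2z\sqrt\ell$. Then $n_2\le\delta\ell+z\sqrt\ell=M+v$. The interval $[M+v,M+3v]$ contains at least $v$ integers, all at most $4v^2$. By (3), each has $\mathrm{Poi}(M)$-probability at least $e^{-9v^2/M}/(2ev)$. Consequently
$$q_2\ge\tfrac16e^{-72z^2/\delta}\qquad\text{and}\qquad W_2\le12e^{72z^2/\delta}.$$
Our choice of $\delta$ makes $1/(8\delta^2)=72/\delta$, so $R(\lambda_2)\le6\sqrt\ell\,e^{-72z^2/\delta}$. The second sum in (10) is thus at most $(12e^{-9/2}+72\delta)\sqrt\ell<h/2$. Lemma 5.4 gives
$$\mathrm{Loss}(k,\ell)\ge\frac{e^{-72z^2/\delta}}{24\sqrt\ell}.$$
Since $z^2\le2\psi+162$, the proof is complete. □

### 5.2 Capacity lower bound

To obtain the exact constant, we use many stages that are equally unlikely on the exponential scale. Their lengths and quotas come from the same function $\gamma$ that controls the queue of Algorithm 2.

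*Proof of Theorem 5.2.* For $\mu>1$ and $x\ge0$, write $\Lambda=\Lambda(x)$ and $\gamma=\gamma(\mu/\Lambda)$. Define
$$\alpha(x)=\Lambda e^\gamma,\qquad H(x)=\alpha\ln(\alpha/\Lambda)-\alpha+\Lambda .$$
Thus $H$ is the large-deviation cost, per unit time, of seeing arrivals at rate $\alpha$ instead of $\Lambda$. From $\alpha-\Lambda=\mu\gamma$ we get
$$H=\gamma(\alpha-\mu)=\mu\gamma\Big(\frac{\gamma}{1-e^{-\gamma}}-1\Big).\tag{12}$$
So $H$ is positive, continuous, and increasing in both $x$ and $\mu$.

*Choosing $\mu$.* The function $T(\mu)=\int_0^Idx/H(x)$ is continuous and tends to $0$ as $\mu\to\infty$. At $\mu=1$ and for small $x>0$, we have $\gamma=O(\sqrt x)$ and hence $H=O(x)$. By monotone convergence, $T(\mu)\to\infty$ as $\mu\downarrow1$. We may therefore fix $\mu>1$ with $T(\mu)=1$. By (12),
$$\int_0^I\frac{\alpha}{H}\,dx=\int_0^I\frac{dx}\gamma+\mu T(\mu)\ge K(I).\tag{13}$$

*Building the burst.* Let $1\le\kappa<K(I)$. For an integer $s$, put $\eta=I/s$ and $x_i=(i+1)\eta$. For $i=1,\dots,s$, take
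$$\Delta_i=\frac\eta{H(x_i)},\qquad\lambda_i=\ell\Lambda(x_i),\qquad n_i=\lceil\ell\Delta_i\alpha(x_i)\rceil .$$
Since $H$ is increasing, $\sum_i\Delta_i\le T(\mu)=1$. The sums $\sum_i\Delta_i\alpha(x_i)$ converge to the left side of (13) as $s\to\infty$. Fix $s$ for which the sum exceeds $\kappa$. Then $\sum_in_i\ge\lfloor\kappa\ell\rfloor+1$.

Now let $\ell\to\infty$. By (3), $q_i\ge e^{-\ell\Delta_iH(x_i)-o(\ell)}=e^{-\ell\eta-o(\ell)}$. Hence
$$W_i\le e^{\ell i\eta+o(\ell)},\qquad\text{whereas}\qquad R(\lambda_i)\le\ell(\ell+1)e^{-\ell(i+1)\eta}.$$
So (10) holds with $h=1$ and $k=\lfloor\kappa\ell\rfloor$ for all large $\ell$. By Lemma 5.4,
$$\mathrm{Loss}(\lfloor\kappa\ell\rfloor,\ell)\ge e^{-I\ell-o(\ell)}\qquad\text{whenever }1\le\kappa<K(I).\tag{14}$$

*Concluding.* The integrand in (1) decreases in $x$. Hence $K$ is an infimum of concave functions, and so it is concave and continuous on $(0,\infty)$. Given $1\le\kappa<K(I)$, choose $I'<I$ with $\kappa<K(I')$. Applying (14) to $I'$ gives $\mathrm{Loss}(\lfloor\kappa\ell\rfloor,\ell)>e^{-I\ell}$ for all large $\ell$, which proves the theorem. □

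## CONCLUSION AND FURTHER DIRECTIONS

We determined how the worst-case long-run loss against a prophet depends on the numbers of reusable resources on the two sides. With equal capacities, no policy improves on the LP threshold by more than a constant factor in worst-case loss. With spare capacity, adaptive policies reach a doubly exponential rate and can go no further. For exponentially small loss in large systems, we identified the required capacity to first order.

Several questions remain open. We do not know $\mathrm{Loss}(2,2)$, or whether $\sqrt k\cdot\mathrm{Loss}(k,k)$ converges. Our lower bounds for general policies let the delay grow, so they leave the best loss open when $d$ is comparable to $k$. Finally, both the window argument of Lemma 5.4 and the resource count (8) use that the delay is deterministic. It would be interesting to know how $K(I)$ changes with stochastic delays.

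## A FIXED THRESHOLDS: OMITTED PROOF

*Proof of Proposition 3.2.* For the threshold $p$, the law $\nu$ of Lemma 3.3 is $\mathrm{Bin}(w,p)$ conditioned to be at most $k$. All resources are blocked in a fraction $\beta(p)=(1-k/w)\nu_k$ of the rounds, and $\beta(p^*)=\beta$.

*Guarantee.* Availability is independent of the current offer. So the threshold $p^*$ satisfies $a(p)=(1-\beta)\min\{p,p^*\}\ge(1-\beta)g(p)$. By (2) and Lemma 3.4, its loss is at most $\beta$.

For $k=\ell$, Stirling's formula gives $\Pr[S=\ell]\le(2\pi\ell(1-p^*))^{-1/2}$. Since $\Pr[S\le\ell]\ge1/2$, we get $\beta\le\ell^{-1/2}$.

*Tightness.* Let $X_t=1+(h/\eta)\mathbb 1\{U_t\le\eta\}$, where $h>0$ is chosen below. The threshold $p$ earns at most
$$(p+h)(1-\beta(p))=h+\sum_j\nu_jf(j),\qquad\text{where }f(j)=\frac jw-h\Big(1-\frac kw\Big)\mathbb 1\{j=k\}.\tag{15}$$
As functions of the odds $\theta$ of $p$, both $\sum_jj\nu_j$ and $\nu_k$ have positive derivatives. We can therefore choose $h>0$, independently of $\eta$, so that the odds $\theta^*$ of $p^*$ are a critical point of (15).

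Let $v$ be the value of $\sum_j\nu_jf(j)$ at $\theta^*$. The polynomial
$$P(\theta)=\sum_{j=0}^k\binom wj(f(j)-v)\theta^j$$
vanishes at $\theta^*$ together with its derivative. Since $f(0)<\dots<f(k-1)$, its coefficients change sign at most twice, and two changes force the pattern $-,+,-$. By Descartes' rule of signs, either $P\equiv0$, or this pattern occurs and $\theta^*$ is the only positive root, with multiplicity two. In both cases $P\le0$ on $(0,\infty)$. So every threshold earns at most $(p^*+h)(1-\beta)$. This includes $p=1$, where $\beta(1)=1-k/w$ is the limiting value.

The prophet can take every $\eta$-offer that has no other $\eta$-offer within distance $d$. It can also follow a periodic schedule with $\ell$ rounds per window, omitting the rounds within distance $d$ of an $\eta$-offer. Hence $\mathsf{OPT}_\ell\ge(1-\eta)^{2d+1}(p^*+h)$. Let $\eta\to0$. □

## B THE CAPACITY FORMULA FOR SMALL EXPONENTS

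**Lemma B.1.** *Let $y=0.0524\ldots$ be the root of $y-\ln y=3$ in $(0,1)$. As $I\to0$,*
$$K(I)=1+\Big(\frac{1-y}2+o(1)\Big)\sqrt{2I}.$$

*Proof.* In (1), substitute $\mu=1+u\sqrt{2I}$ and $x=Iv^2$. Uniformly over $u,v\in(0,1]$,
$$\frac{1}{\Lambda(x)}-1=(1+o(1))\,v\sqrt{2I},\qquad\gamma(\mu/\Lambda(x))=(2+o(1))(u+v)\sqrt{2I}.$$
The expression in braces in (1) is therefore $1+(F(u)+o(1))\sqrt{2I}$, where
$$F(u)=u+\frac12\int_0^1\frac{v\,dv}{u+v}=u+\frac12-\frac u2\ln\Big(1+\frac1u\Big).$$
With $t=u/(1+u)$, we have $2F'(u)=3+\ln t-t$, which increases in $t$. So $F$ is minimized at $t=y$, where it equals $(1-y)/2$. Values $u>1$ give more than $1+\sqrt{2I}$ and do not affect the infimum. □

## C UNKNOWN DISTRIBUTIONS

**Lemma C.1.** *The guarantees of Sections 3 and 4 can be achieved without knowing $\mathcal D$, even if offers are observed only when a resource is free.*

*Proof.* Whether a round is observed is determined by the past, so the observed offers are IID. Let $\rho_i$ be the rank, from best to worst, of the $i$-th observed offer among the first $i$, with ties broken by independent random tags. Run the policy with $\hat U_i=(\rho_i-V_i)/i$ in place of the true quantile, where the $V_i$ are independent uniform variables.

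By Rényi's theorem [16], the $\rho_i$ are independent and uniform on $\{1,\dots,i\}$. Hence the $\hat U_i$ are IID uniform, and they have the same joint law with the decisions as the true quantiles had before. By the Glivenko–Cantelli theorem, the difference between $\hat U_i$ and the true quantile tends to zero almost surely.

Thus, for every $\eta\in(0,p)$, all but finitely many collected offers with $\hat U_i\le p-\eta$ are $p$-offers. The new policy therefore collects $p$-offers at rate at least $a(p-\eta)\ge a(p)-\eta$. Letting $\eta\to0$ shows that (2) holds for the new policy with the original function $a$, and all our guarantees were derived from (2). □
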